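# MINIMAX ESTIMATION OF A BOUNDED LOCATION PARAMETER WHEN THE DENSITY HAS A BREAK POINT

Claude

*Autonomous unpublished manuscript*

Least favorable priors for a bounded parameter are usually sought among priors with finitely many points. In this paper we show that one break point in the density can rule out such priors. We consider $n\ge2$ observations from a location family and a smooth, strongly convex, possibly asymmetric loss with polynomially bounded derivatives. The density either has regular, exponentially small tails and a single point at which it or one of its derivatives jumps, or it is smooth and positive on a compact interval and zero outside. Uniform, exponential, Laplace and split normal densities are examples. We prove that the risk of every minimax estimator is exactly constant outside two boundary zones, whose width does not depend on the length of the parameter interval. Between these zones every least favorable prior is absolutely continuous and has full support. If the density itself jumps, then on an interval of any length the only discrete priors that can be least favorable are two-point priors at the boundary. For the densities with unbounded support, the rescaled density of the exact least favorable prior converges locally uniformly to a squared sine as the interval grows.

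## 1. Introduction

Many parameters met in applications are known to lie between two bounds. The minimax principle offers a way to use this knowledge, but exact solutions are rare, and expectations about their form come largely from the bounded normal mean. That example suggests that

- a least favorable prior has finitely many points,
- the two-point prior that solves the problem on a short interval is succeeded by a three-point prior,
- the minimax risk function reaches its maximum only at isolated points, whereas it is constant in the unrestricted problem.

Bader and Bischoff (2003) count nonconstant risk among the attractions of restricted problems. They study the two-point solution for general strictly convex losses, including asymmetric ones, and they admit densities such as the uniform that are not smooth. Their result concerns short intervals. Here we ask what happens for nonsmooth densities on longer intervals.

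We treat samples of fixed size $n\ge 2$ from a location family under a smooth, strongly convex loss of polynomial growth. The density has either one break point and regular light tails, or compact support and a jump at each end. In all these problems the first and the third statement fail on every sufficiently long interval. The minimax risk function is exactly flat up to a bounded distance from the end points, and there the least favorable prior has a density. This holds even if the first discontinuous derivative has very high order. If the density itself jumps, the second statement fails too: no three-point prior is ever least favorable.

The reason is the following. If the $(k-1)$th derivative of the density jumps, then the $2k$th derivative of the risk function of a Bayes estimator contains a multiple of the prior itself. The conditions for minimaxity thereby become an obstacle problem of order $2k$. We show that far from the boundary its solution coincides with the obstacle.

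Section 2 reviews earlier work, and Section 3 contains the assumptions, the results and examples. In Section 4 we show that a least favorable prior is nearly flat, in a weak sense, far from the boundary. Sections 5 and 6 study the risk function and prove the first two theorems. Section 7 determines the shape of the prior.

## 2. Historical remarks on the form of least favorable priors

Exact solutions rest on the following classical result, see Wald (1950).

**Theorem 2.1.** *Let the parameter and the decision range over a compact interval, let the loss be continuous and convex in the decision, and let the family of distributions be continuous in total variation. Then a least favorable prior and a nonrandomized minimax estimator exist, and the maximal Bayes risk equals the minimax risk. Every minimax estimator is Bayes with respect to every least favorable prior. Its risk function is continuous and equals the minimax risk on the support of that prior.*

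Casella and Strawderman (1981) and Zinzius (1981) found the two-point solution for a normal mean in a short interval, and the former also obtained three-point solutions. Densities with jumps were studied by Eichenauer (1986), Chen and Eichenauer (1988), Eichenauer-Herrmann and Fieger (1992) and Berry (1993). These papers and Bader and Bischoff (2003) are the closest to ours in their models. The emphasis in this literature is on priors at the boundary; van Eeden (2006) gives a survey.

For intervals of arbitrary length the main structural result goes back to Ghosh (1964).

**Corollary 2.1** (Analyticity technique). *If the risk function of a minimax estimator is analytic in a neighborhood of the parameter interval and is not constant, then every least favorable prior has finite support.*

This applies to the normal mean under squared error loss, and it underlies the algorithm of Kempthorne (1987). Recent work on the normal problem concerns the number of support points (Barletta and Dytso, 2026) and numerical approximation with guarantees (Montiel Olea and Zubova, 2026). Bickel (1981) and Levit (1980) found the second order term of the minimax risk on long intervals and an approximately least favorable squared cosine density. In the normal problem that density approximates the exact prior only weakly, since the exact prior is discrete.

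Constant or essentially constant minimax risk is known in some bounded problems of a different kind. Examples are the binomial problem (Hodges and Lehmann, 1950), where the sample space is finite, and location problems with zero-one loss (Zeytinoglu and Mintz, 1984). We know of no published general result of this type for a location parameter and a smooth convex loss.

Two of our tools are borrowed. Lemma 4.2 and the risk expansion in Section 7 adapt arguments of Stein (1959), Bickel (1981) and Levit (1980). Lemma 5.2 is an energy argument of the kind used to prove compactness of the support for elliptic problems of higher order, see Bernis (1984).

## 3. Main results and examples

Let $X_1,\dots,X_n$ be independent with Lebesgue density $f(\cdot-\theta)$, where $\theta\in[0,m]$. An estimator $\delta$ with values in $[0,m]$ has risk
$$R(\theta,\delta)=E_\theta h(\theta-\delta(X)).$$
We write $r_m$ for the minimax risk, $\pi_m$ for any least favorable prior, and $\lambda$ for Lebesgue measure.

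**Assumption on the loss function $h$.**

**A.1** *$h$ is infinitely differentiable on $\mathbb R$, $h(0)=h'(0)=0$, $\inf h''>0$, and each derivative of $h$ grows at most polynomially.*

**Assumption on the density $f$.**

**A.2** *$f$ is of one of the following types.*

- *Type I: $f>0$ on $\mathbb R$, and $f(0-),f(0+)>0$.*
- *Type II: $f>0$ on $(0,\infty)$, and $f=0$ elsewhere.*
- *Type III: $f=0$ outside $(0,1)$, and on $(0,1)$ it is the restriction of a positive $C^\infty$ function on $[0,1]$.*

**A.3** (Types I and II.) *The restrictions of $f$ to $(-\infty,0)$ and $(0,\infty)$ extend to $C^\infty$ functions on the closed half-lines. For some $k\ge1$ the derivatives of order less than $k-1$ are continuous at $0$, and*
$$J:=f^{(k-1)}(0+)-f^{(k-1)}(0-)\ne0 .$$

**A.4** (Types I and II.) *$f(z)\le Ce^{-\kappa|z|}$ for some $C,\kappa>0$. As $|z|\to\infty$ within $\{f>0\}$, each $f^{(j)}/f$ grows at most polynomially, and $f'/f=o(|\log f|)$.*

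For type III we put $k=1$ and $\kappa=1$. Thus $k=1$ means that $f$ itself jumps. Our main result is the following.

**Theorem 3.1.** *Let $n\ge2$ and let A.1–A.4 hold. There is a constant $C_0$, depending only on $f$, $h$ and $n$, such that for each $m>2C_0$ every minimax estimator $\delta$ satisfies*
$$R(\theta,\delta)=r_m\qquad\text{for all }\theta\in[C_0,m-C_0].$$
*Every least favorable prior is absolutely continuous on $[C_0,m-C_0]$, and its support contains this interval.*

For densities with jumps there is a result without any condition on $m$.

**Theorem 3.2.** *Let $n\ge2$, let A.1–A.4 hold with $k=1$, and let $m>0$. Then every least favorable prior has a locally bounded density on $(0,m)$. In particular, a discrete least favorable prior is a two-point prior with mass in $0$ and $m$.*

To describe the height of the flat part and the density of the prior, let $\delta^0$ be the Pitman estimator, that is, the generalized Bayes estimator for $\lambda$. Let $r_\infty$ be its constant risk. Denote posterior expectation under $\lambda$ by $\langle\cdot\rangle$, the posterior variable by $t$, and put
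$$W=t-\delta^0(X),\qquad \beta=E_0\,\frac{\langle Wh'(W)\rangle^2}{\langle h''(W)\rangle}.$$

**Theorem 3.3.** *Let $n\ge2$ and let A.1–A.4 hold with $f$ of type I or II. Then, as $m\to\infty$,*
$$r_m=r_\infty-2\pi^2\beta m^{-2}+o(m^{-2}),$$
*and suitable versions $p_m$ of the densities in Theorem 3.1 satisfy*
$$m\,p_m(mu)\to2\sin^2(\pi u)$$
*uniformly on compact subsets of $(0,1)$. Hence the total variation distance between $\pi_m$ and the prior with density $(2/m)\sin^2(\pi\theta/m)$ tends to zero.*

The risk expansion has the familiar Bickel–Levit form. The new part is the convergence of the density of the exact prior.

**Remark 3.1.** The constant $C_0$ comes from a compactness argument, and we have no numerical bound for it. For $k\ge2$ we do not describe the prior in the boundary zones. Heavy tails, singularities of fractional order and several interior break points are not covered.

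We close this section with some examples.

**Example 3.1.** Squared error satisfies A.1, and so does the asymmetric loss $s^2+s^3+s^4$. In Theorem 3.2 only the restriction of $h$ to $[-m,m]$ matters. That theorem therefore also covers the Linex loss.

**Example 3.2.** The uniform density and a normal density truncated to $(0,1)$ are of type III. The exponential and half-normal densities are of type II with $k=1$. Gamma and Weibull densities with integer shape $k$ are of type II. The symmetric and asymmetric Laplace densities are of type I with $k=2$.

**Example 3.3.** The split normal density is proportional to $\exp(-z^2/2\sigma_-^2)$ for $z<0$ and to $\exp(-z^2/2\sigma_+^2)$ for $z\ge0$. If $\sigma_-\neq\sigma_+$, it is of type I with $k=3$. So for $n\ge2$ and squared error, the least favorable priors have finite support for all $m$ if and only if $\sigma_-=\sigma_+$.

## 4. The least favorable prior far from the boundary

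From now on $n\ge2$ and A.1–A.4 hold. The letters $c,C$ denote positive constants that may change from line to line. For $x\in\mathbb R^n$ let $|x|=\sum|x_i|$ and $x'=(x_2,\dots,x_n)$. Adding a number to a vector means adding it to each coordinate. Put
$$F(x)=\prod_{i=1}^nf(x_i),\qquad F_*(x')=\prod_{i=2}^nf(x_i),\qquad g_\mu(x)=\int F(x-t)\,\mu(dt).$$

Fix $\varepsilon=\kappa/8$. We call a measure $\mu\ge0$ *moderate* if $\mu([t,t+1])\le Ce^{\varepsilon|t|}$ for all $t$. We write $\mu_\nu\to\mu$ if the convergence is vague and this bound holds with one constant for all $\nu$. Where $g_\mu(x)>0$, the Bayes estimator $\delta_\mu(x)$ is the unique root $a$ of
$$\int h'(t-a)F(x-t)\,\mu(dt)=0. \tag{4.1}$$
Thus $\delta^0=\delta_\lambda$ on the open set $\Omega=\{g_\lambda>0\}$. A minimax estimator equals $\delta_{\pi_m}$ almost everywhere on $\{g_{\pi_m}>0\}$. Projecting $\delta^0$ onto $[0,m]$ shows that $r_m\le r_\infty$, and a prior on two nearby points shows that $r_m>0$.

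**Lemma 4.1.** (a) *If $\mu$ is moderate, then $|\delta_\mu(x)|$ and each absolute posterior moment are bounded by*
$$C\bigl(1+|x|+\log^+(1/g_\mu(x))\bigr)^C, \tag{4.2}$$
*where $C$ depends on $\mu$ only through its growth constant.*

(b) *If $\mu_\nu\to\mu$, then $g_{\mu_\nu}\to g_\mu$ almost everywhere, and $\delta_{\mu_\nu}\to\delta_\mu$ almost everywhere on $\{g_\mu>0\}$. For $\mu=\lambda$ the convergence is locally uniform on $\Omega$.*

*Proof.* Since $F(x-t)\le Ce^{-\kappa|x_1-t|}$, we have $\int e^{\varepsilon|t|}F(x-t)\mu(dt)\le Ce^{2\varepsilon|x|}$. So the posterior probability of $|t|>s$ is at most $Ce^{2\varepsilon|x|-\varepsilon s}/g_\mu(x)$, which bounds the moments. The posterior mean of $c(t-\delta_\mu)^2$ is at most that of $h(t-\delta_\mu)$, hence at most that of $h(t)$. This proves (a).

For almost every $x$, no discontinuity of $t\mapsto F(x-t)$ is an atom of $\mu$. Then $g_{\mu_\nu}(x)$ and the left side of (4.1) converge. The latter is strictly decreasing in $a$, so its root converges. If $\mu=\lambda$, the same holds along any sequence $x_\nu\to x$, because small neighborhoods of the discontinuities have small mass. □

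For type I let $\mathcal X=\mathbb R^n$ and $\bar f=f$. For type II let $\mathcal X=[-1,\infty)^n$ and $\bar f(z)=f(\max(z,1))$. Put $\bar F(x)=\prod\bar f(x_i)$. By A.4, for $x\in\mathcal X$, $|t|\le3$ and each small $\eta>0$,
$$e^{-C(1+|x|)^C}\le\bar F(x)\le Ce^{-\kappa|x|},\qquad c_\eta\bar F(x)^{1+\eta}\le\bar F(x-t)\le C_\eta\bar F(x)^{1-\eta}. \tag{4.3}$$
The second pair of inequalities holds because the derivative of $\log|\log f|$ tends to zero. If $\mu$ is moderate and $\mu([-3,-2])\ge1/2$, it follows that on $\mathcal X$
$$g_\mu\ge c_\eta\bar F^{1+\eta},\quad\text{and $\delta_\mu$ and all posterior moments are polynomially bounded.} \tag{4.4}$$
For type III the posterior lives on the *window* $(\max x_i-1,\min x_i)$, which has length at most one. In all cases $r_\infty$ and $\beta$ are finite.

**Lemma 4.2.** *Let $q_L(t)=(2/L)\sin^2(\pi t/L)$ on $[0,L]$. As $L\to\infty$, its Bayes risk satisfies*
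$$r_\infty-r(q_L)=(2\pi^2\beta+o(1))L^{-2}.$$
*Hence $r_m\to r_\infty$, and for large $L$ every estimator $\delta$ with risk at most $r_\infty$ on $[0,L]$ satisfies*
$$\int E_\theta(\delta-\delta^0)^2\,q_L(\theta)\,d\theta\le CL^{-2}. \tag{4.5}$$

*Proof.* Let $\zeta(u)=\sqrt2\sin(\pi u)$ on $[0,1]$ and $\zeta=0$ elsewhere. Write $\zeta_L=\zeta(u+t/L)$ and $\rho(W,s)=h(W-s)-h(W)+sh'(W)\ge cs^2$. Minimizing the posterior risk over decisions $\delta^0+s/L$ gives
$$L^2\bigl(r_\infty-r(q_L)\bigr)=\int_{\mathbb R}E_0\sup_s\Bigl\{sL\langle\zeta_L^2h'(W)\rangle-L^2\langle\zeta_L^2\rho(W,s/L)\rangle\Bigr\}\,du .$$
Since $\langle h'(W)\rangle=0$, for $0<u<1$ the supremum tends to $2\zeta'(u)^2\langle Wh'(W)\rangle^2/\langle h''(W)\rangle$.

For the same reason, $\zeta_L^2$ may be replaced by $\zeta_L^2-\langle\zeta_L\rangle^2$ in the first term. Factoring this difference and using the Cauchy–Schwarz inequality bounds the supremum by
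$$C\bigl\langle L^2(\zeta_L-\langle\zeta_L\rangle)^2h'(W)^2\bigr\rangle .$$
In $L^2(du)$, the function $L(\zeta_L-\langle\zeta_L\rangle)$ tends to $\zeta'(u)(t-\langle t\rangle)$ and has norm at most $\pi(|t|+\langle|t|\rangle)$. So the bound converges in $L^1(du\,dP_0)$ to a function vanishing for $u\notin[0,1]$. We may therefore pass to the limit, and $\int\zeta'^2=\pi^2$ gives the expansion.

By strong convexity, the mean squared distance of an estimator from $\delta_{q_L}$ is at most a constant times its excess Bayes risk. Applying this to $\delta$ and to $\delta^0$ gives (4.5). □

The next lemma says that the Pitman estimator determines its prior.

**Lemma 4.3.** *If $\mu$ is moderate and $\delta_\mu=\delta^0$ almost everywhere on $\{g_\mu>0\}$, then $\mu$ is a multiple of $\lambda$.*

*Proof.* For $x\in\Omega$ put
$$K_x(t)=\int_t^\infty h'(v-\delta^0(x))F(x-v)\,dv. \tag{4.6}$$
This function is continuous, nonnegative, not identically zero, and $O(e^{-\kappa|t|/2})$. By (4.1) and equivariance, $u\mapsto\int K_x(t-u)\mu(dt)$ is constant for almost every $x$. In particular $\sup_u\mu([u,u+1])<\infty$. For $\varphi\in C_c^\infty$, the bounded function $\varphi'*\mu$ is then orthogonal to all translates of these $K_x$.

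By Wiener's theorem (Rudin, 1991, Chapter 9), the translates of a family of integrable functions span a dense subspace of $L^1$ if their Fourier transforms have no common real zero. In that case $\varphi'*\mu=0$ for all $\varphi$, and the lemma follows.

Suppose then that $\xi$ is a common zero. We may take $\xi>0$, and by continuity it is a zero for every $x\in\Omega$. For type III this is impossible, because $K_x$ is supported by the window, which can be shorter than $1/\xi$.

For types I and II let $a(s)=\delta^0(0,s,1,\dots,1)$ and $w(t)=f(1-t)^{n-2}$. For each of the functions $p=1$, $p=\sin\xi t$ and $p=p_0:=1-\cos\xi t$, the integral
$$\int h'(t-a)p(t)w(t)f(-t)f(s-t)\,dt \tag{4.7}$$
vanishes at $a=a(s)$. Choose $e\in C_c^\infty(-\frac12,\frac12)$ whose derivatives at $0$ are the jumps of the derivatives of $f$. Then $f_0=f-e1_{(0,\infty)}$ is smooth, and almost everywhere
$$f(-t)f(s-t)=f(-t)f_0(s-t)+f_0(-t)e(s-t)1_{t<s}+e(-t)e(s-t)1_{t<\min(0,s)} .$$
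Hence for small $|s|$ the integral (4.7) equals $\Psi_p(s,a)-1_{s<0}\Delta_p(s,a)$, where $\Psi_p$ is smooth and
$$\Delta_p(s,a)=\int_s^0h'(t-a)p(t)\,w(t)e(-t)e(s-t)\,dt .$$

The derivative $d_p=\partial_a\Psi_p(0,a(0))$ is negative for $p=1$ and $p=p_0$. Let $\tilde a(s)$ be the smooth local solution of $\Psi_1=0$. It equals $a(s)$ for small $s\ge0$, so $\Psi_p(s,\tilde a(s))=O(|s|^N)$ for all three $p$ and every $N$. As $s\uparrow0$ we obtain
$$\Delta_p(s,a(s))=(d_p+o(1))\,(a(s)-\tilde a(s))+O(|s|^N),$$
and therefore $|\Delta_p|\le C|\Delta_{p_0}|+O(|s|^N)$ at $(s,a(s))$.

Since $e(z)\sim Jz^{k-1}/(k-1)!$, the weight $w(t)e(-t)e(s-t)$ has constant sign on $(s,0)$ and total mass of order $|s|^{2k-1}$. Normalize it to a probability distribution, whose variance is of exact order $s^2$, and denote its expectation by $E$. With $Y=h'(t-a(s))$, the bound $p_0(t)\le Cs^2$ yields
$$|EY|+|E(Y\sin\xi t)|\le Cs^2E|Y|+O(|s|^3).$$
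Also $E|Y|\le|EY|+C|s|$. Thus $E|Y|=O(|s|)$ and $\operatorname{Cov}(Y,\sin\xi t)=O(|s|^3)$. But both functions increase on $(s,0)$ with slopes bounded away from zero, so the covariance is at least $cs^2$. This is a contradiction. □

**Lemma 4.4.** *Let $\min(\theta_\nu,m_\nu-\theta_\nu)\to\infty$. Then there are constants $c_\nu>0$ with $c_\nu\pi_{m_\nu}(\theta_\nu+\cdot)\to\lambda$.*

*Proof.* Let $\Lambda(t)=(1-|t|)_+$, and let $s_\nu$ maximize $e^{-\varepsilon|s-\theta_\nu|}(\Lambda*\pi_{m_\nu})(s)$. Let $\mu_\nu$ be the multiple of $\pi_{m_\nu}(s_\nu+\cdot)$ with $(\Lambda*\mu_\nu)(0)=1$. With $d_\nu=\theta_\nu-s_\nu$,
$$(\Lambda*\mu_\nu)(s)\le e^{\varepsilon(|s-d_\nu|-|d_\nu|)}\le e^{\varepsilon|s|}. \tag{4.8}$$
It suffices to show that every subsequence has a further subsequence with $\mu_\nu\to\lambda$ and $d_\nu\to0$. By (4.8) we may assume that $\mu_\nu\to\mu\ne0$ and that one of two cases occurs.

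(a) *$\min(s_\nu,m_\nu-s_\nu)\to\infty$.* Shift the minimax estimators by $s_\nu$. They have risk at most $r_\infty$ on intervals $[-L_\nu/2,L_\nu/2]$ with $L_\nu\to\infty$. By (4.5), their mean squared distance from $\delta^0$, integrated over $|\theta|\le L_\nu/4$, is $O(1/L_\nu)$. So a subsequence converges to $\delta^0$ almost everywhere on $\Omega$. Lemmas 4.1 and 4.3 give $\mu=\lambda$. The left side of (4.8) then tends to $1$ for every $s$, which forces $d_\nu\to0$.

(b) *$s_\nu$ or $m_\nu-s_\nu$ is bounded.* We show that this cannot occur. Suppose $s_\nu$ is bounded; the other possibility is treated in the same way. Then $\mu$ is carried by a right half-line, and $d_\nu\to\infty$. By (4.8), $(\Lambda*\mu)(s)\le e^{-\varepsilon s}$, so $\mu$ is finite.

For $\varphi\in C_c$ with $0\le\varphi\le1$, Theorem 2.1 gives
$$r_{m_\nu}\int\varphi\,d\mu_\nu=\int\!\!\int\varphi(t)h(t-\delta_{\mu_\nu}(x))F(x-t)\,\mu_\nu(dt)\,dx .$$
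Put $\gamma_\nu=g_{\varphi\mu_\nu}\le\min(g_{\mu_\nu},Ce^{-\kappa|x|})$. By (4.2) the inner integral is at most $C(1+|x|)^C\gamma_\nu(x)^{1/2}$. It is thus dominated, and it tends to zero almost everywhere on $\{g_\mu=0\}$. Lemma 4.1 now gives
$$r_\infty\int\varphi\,d\mu=\int\varphi(t)R(t,\delta_\mu)\,\mu(dt).$$
Letting $\varphi\uparrow1$, we see that $\delta^0$ is Bayes for $\mu$. By Lemma 4.3, $\mu$ is a multiple of $\lambda$, although it is finite and nonzero. □

## 5. The risk function of the Bayes estimator for a nearly flat prior

In this section $f$ is of type I or II.

**Lemma 5.1.** *There is a constant $A>0$ with the following property. Let $q_\nu\ge0$ be smooth bounded functions with $q_\nu\lambda\to\lambda$, and put $R_\nu=R(\cdot,\delta_{q_\nu})$. Then for large $\nu$, in the sense of distributions on $(-1,1)$,*
$$(-1)^{k+1}R_\nu^{(2k)}=A_\nu q_\nu-B_\nu, \tag{5.1}$$
*where the functions $A_\nu$ and $B_\nu$ both converge uniformly to $A$.*

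*Proof.* We drop the index $\nu$ and write $\delta=\delta_q$. All calculations also apply to $q=1$.

(a) *Derivatives of the estimator.* Let $T$ denote differentiation along $(1,\dots,1)$. Let $F_j=T^jF$, computed pointwise where no coordinate is zero. Put
$$N_{ij}(x)=\int h^{(i)}(t-\delta(x))F_j(x-t)q(t)\,dt,\qquad D=N_{20}\ge cg_q,$$
$$\sigma_l(x)=\frac{q(x_l)}{D(x)}\prod_{i\ne l}f(x_i-x_l).$$
Suppose $x$ has distinct coordinates. Then $s\mapsto F_j(x+s)$ is continuous for $j\le k-2$. For $j=k-1$ it jumps by $J\prod_{i\neq l}f(x_i-x_l)$ at $s=-x_l$. By the implicit function theorem $\delta$ is continuously differentiable along the line $x+s$, and for $j\le k-1$
$$TN_{ij}=N_{i,j+1}-N_{i+1,j}\,T\delta+1_{j=k-1}\,JD\sum_lh^{(i)}(x_l-\delta)\sigma_l .$$
Start from $N_{10}=0$. By induction, for $1\le j\le k-1$ the difference $T^j\delta-N_{1j}/D$ is a polynomial in the ratios $N_{il}/D$ with $l<j$. One more differentiation gives
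$$T^k\delta=(\text{a polynomial in the ratios }N_{ij}/D)+J\sum_lh'(x_l-\delta)\sigma_l . \tag{5.2}$$

(b) *Bounds.* Let $\mathcal Y=\mathbb R^n$ for type I and $\mathcal Y=\{x\in\mathcal X:\min x_i\le3\}$ for type II. Call a function of $(\theta,x)\in[-1,1]\times\mathcal Y$, depending on $q$, *tame* if it has two properties:

- along $q_\nu$ it converges locally uniformly to its value for $q=1$, which is continuous;
- for each $\eta>0$ it is bounded by $C_\eta\bar F(x)^{-\eta}$, uniformly in large $\nu$.

Sums and products of tame functions are tame. By (4.4) and Lemma 4.1, the functions $h^{(i)}(\theta-\delta)$ and $h'(x_l-\delta)$ are tame.

The ratios $N_{ij}/D$ are tame as well. Convergence follows as in Lemma 4.1(b). For the bound, use (4.4) and
$$|F_j(x-t)|\le C(1+|x|+|t|)^CF(x-t).$$
This inequality can fail only for type II and $\min x_i-1<t<\min x_i$. In that range $|t|\le3$, so its contribution to $N_{ij}$ is $O(\bar F^{1-\eta})$ by (4.3), whereas $D\ge c_\eta\bar F^{1+\eta}$.

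The functions $\sigma_l$ need not be tame. However, for every interval $Q$ of length one and fixed other coordinates,
$$\int_Q1_{\mathcal Y}(x)\,\bar F(x)^{\eta}\sigma_l(x)\,dx_l\le C_\eta . \tag{5.3}$$
For type I this holds because $D(x)\ge c\int_Qq(t)\prod_{i\ne l}f(x_i-t)\,dt$ when $x_l\in Q$. For type II, $\sigma_l$ vanishes unless $x_l=\min x_i\in[-1,3]$, and then (4.3) and (4.4) apply.

(c) *Derivatives of the risk.* For type I put $\chi=1$. For type II put $\chi(x)=1-\prod\chi_0(x_i)$, where $\chi_0$ is smooth, zero on $(-\infty,2]$ and one on $[3,\infty)$.

In the part of the risk integral weighted by $1-\chi$, the function $F(x-\theta)$ is smooth in $\theta$. We differentiate this part $2k$ times with $x$ fixed. By (4.4) the result converges uniformly to its value for $q=1$.

We differentiate the other part $k$ times with $x$ fixed and then substitute $x=\theta+z$. By symmetry in the observations we get
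$$\sum_{j=0}^k(-1)^j\binom kj\int\chi(\theta+z)\,h^{(k-j)}(\theta-\delta(\theta+z))F_j(z)\,dz+(-1)^knJ\int h(\theta-\delta(\theta,\theta+z'))F_*(z')\,dz' .$$
Now differentiate $k$ more times, with $z$ fixed, and use (5.2). The weights $F_j(z)$ and $F_*(z')$ are $O(\bar F^{1-\eta})$. Hence the bounds in (b) justify these differentiations, the last one by Fubini's theorem.

In the last integral, the term containing $\sigma_1$ equals $(-1)^{k+1}A_\nu(\theta)q(\theta)$, where
$$A_\nu(\theta)=nJ^2\int\frac{h'(\theta-\delta(\theta,\theta+z'))^2\,F_*(z')^2}{D(\theta,\theta+z')}\,dz'. \tag{5.4}$$
Every other term is the integral of a weight times a tame function, possibly times one factor $\sigma_l$ for which $z_l$ is a variable of integration. These terms and the part weighted by $1-\chi$ define $B_\nu$.

(d) *The limit.* Let $\theta_\nu\to\theta$ in $[-1,1]$. By (4.3), (4.4) and (5.3), the tails of all these integrals are uniformly small. On bounded sets the tame functions and $1/D$ converge uniformly. The remaining factors built from $f$ are fixed, bounded and almost everywhere continuous, and $q_\nu(\theta_\nu+z_l)\,dz$ converges vaguely to Lebesgue measure.

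So $A_\nu$ and $B_\nu$ converge uniformly to their values for $q=1$, and these are continuous. For $q=1$ the expression (5.4) is a constant $A$, and the risk is constant. By (5.1) the limit of $B_\nu$ is therefore $A$ too.

If $A=0$, then $\delta^0(0,z')=0$ for almost all $z'$ with $F_*(z')>0$. For type II this is impossible, since the posterior lives on $t<0$. For type I, integrate (4.1) over $z_3,\dots,z_n$. This shows that the convolution of $f$ with $h'(t)f(-t)$ vanishes. Both functions have nonzero analytic Fourier transforms, which is a contradiction. □

**Lemma 5.2.** *For $k\ge1$ and $a>0$ there is $e_0>0$ with the following property. Let $S\ge0$ be continuous on $[-1,1]$. Suppose that $(-1)^kS^{(2k)}$ is a finite signed measure on $(-1,1)$ which is at most $-a\lambda$ on $\{S>0\}$. If*
$$\int_{-1}^1\bigl((S^{(k)})^2+S\bigr)\,d\lambda\le e_0,$$
*then $S=0$ on $[-\frac12,\frac12]$.*

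*Proof.* Take $e_0\le1$, and let $\mathcal E(u)$ be the same integral over $[-u,u]$. For $\frac12\le u<v\le1$ choose $\varphi\in C_c^\infty(-v,v)$ with $\varphi\geq0$, $\varphi=1$ on $[-u,u]$ and $|\varphi^{(j)}|\le C(v-u)^{-j}$ for $j\le k$. Integrating $\varphi S$ against the measure gives
$$\int(\varphi S)^{(k)}S^{(k)}\le-a\int\varphi S .$$
Hence, with norms taken on $[-v,v]$,
$$\mathcal E(u)\le C(v-u)^{-k}\|S^{(k)}\|_2\sum_{j<k}\|S^{(j)}\|_2 .$$
The Gagliardo–Nirenberg inequality (Nirenberg, 1959) states that
$$\|S^{(j)}\|_2\le C\|S^{(k)}\|_2^{\alpha}\|S\|_1^{1-\alpha}+C\|S\|_1,\qquad \alpha=\frac{2j+1}{2k+1}.$$
It follows that $\mathcal E(u)\le C(v-u)^{-k}\mathcal E(v)^{1+\gamma}$ with $\gamma=1/(2k+1)$. The numbers $\mathcal E_i=\mathcal E(\frac12+2^{-i-1})$ thus satisfy $\mathcal E_{i+1}\le C2^{ik}\mathcal E_i^{1+\gamma}$. For small $e_0$, induction gives $\mathcal E_i\le e_02^{-ik/\gamma}$. So $\mathcal E(\frac12)=0$. □

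*Proof of Theorem 3.1 for types I and II.* It suffices to take any sequence with $\min(\theta_\nu,m_\nu-\theta_\nu)\to\infty$ and prove the assertions near $\theta_\nu$ for large $\nu$. Let $\mu_\nu\to\lambda$ be the shifted and normalized priors of Lemma 4.4, and put $S_\nu=r_{m_\nu}-R(\cdot,\delta_{\mu_\nu})$ on $[-1,1]$. By (4.4), every shifted minimax estimator equals $\delta_{\mu_\nu}$ almost everywhere on $\mathcal X$. Hence $S_\nu\ge0$ and $\mu_\nu(\{S_\nu>0\})=0$. By Lemmas 4.1 and 4.2 and (4.4), $S_\nu\to0$ boundedly.

Convolve $\mu_\nu$ with a smooth probability density supported by $[-\tau_\nu,\tau_\nu]$. Lemma 5.1 applies for every choice of $\tau_\nu\le1/\nu$, so its conclusion is uniform over these choices. For fixed $\nu$, the risk functions converge boundedly as $\tau_\nu\to0$, by Lemma 4.1 and (4.4). We obtain numbers $\eta_\nu\to0$ such that on $(-1,1)$
$$(A-\eta_\nu)\mu_\nu-(A+\eta_\nu)\lambda\ \le\ (-1)^kS_\nu^{(2k)}\ \le\ (A+\eta_\nu)\mu_\nu-(A-\eta_\nu)\lambda . \tag{5.5}$$
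In particular, the $S_\nu^{(2k)}$ are measures with uniformly bounded total variation. Since $k\le2k-1$, the functions $S_\nu^{(k)}$ are relatively compact in $L^2(-1,1)$, and so they tend to zero there.

Lemma 5.2 with $a=A/2$ now gives $S_\nu=0$ on $[-\frac12,\frac12]$ for large $\nu$. Inserting this into (5.5), we find
$$\frac{A-\eta_\nu}{A+\eta_\nu}\,\lambda\le\mu_\nu\le\frac{A+\eta_\nu}{A-\eta_\nu}\,\lambda\qquad\text{on }(-\tfrac12,\tfrac12). \tag{5.6}$$
This proves the assertions about the prior. □

## 6. The risk function for densities with jumps

In this section $k=1$. Let $b$ range over the jump points of $f$, that is, over $\{0\}$ or $\{0,1\}$, and put $J_b=f(b+)-f(b-)$. For a prior $\mu$ let $H_i(\theta,x)=h^{(i)}(\theta-\delta_\mu(x))$ if $g_\mu(x)>0$, and $H_i(\theta,x)=0$ otherwise. Define
$$\tilde R(\theta)=\int H_0(\theta,x)F(x-\theta)\,dx,\qquad V_b(\theta)=\int H_0\bigl(\theta,(\theta+b,x')\bigr)F_*(x'-\theta)\,dx' .$$
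Thus $\tilde R$ ignores the samples on which the Bayes estimator is not determined. For $\mu=\pi_m$ it is continuous, is at most $r_m$ on $[0,m]$, and has prior mean $r_m$. Hence it equals $r_m$ on the support of $\pi_m$.

By Fubini's theorem, with the pointwise derivative $F_1=TF$,
$$\tilde R'(\theta)=\int\bigl(H_1(\theta,x)F(x-\theta)-H_0(\theta,x)F_1(x-\theta)\bigr)dx-n\sum_bJ_bV_b(\theta) \tag{6.1}$$
in the sense of distributions. The integral is Lipschitz in $\theta$, because $f$ and its pointwise derivative have bounded variation.

**Lemma 6.1.** *Let $\mu=\pi_m$, and let $\theta_0\in(0,m)$ be a point of its support. Then $\tilde R''\ge c\,\pi_m-C\lambda$ in a neighborhood of $\theta_0$, with constants that may depend on $\pi_m$ and $\theta_0$.*

*Proof.* Let $\theta_1<\theta_2$ be near $\theta_0$ and not atoms of $\pi_m$. Put $Q=(\theta_1,\theta_2)$ and $d=\theta_2-\theta_1$. Fix $b$, and fix $x'$ with $F_*(x'-\theta_i)>0$ for $i=1,2$. Write
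$$\omega(dt)=F_*(x'-t)\pi_m(dt),\qquad f_i(t)=f(\theta_i+b-t),\qquad Y_i=H_0\bigl(\theta_i,(\theta_i+b,x')\bigr).$$
Let $a_i$ be the Bayes decision for the measure $f_i\omega$, if that measure is nonzero. We claim that
$$-J_b(Y_2-Y_1)\ge c\,\omega(Q)\min(Y_1,Y_2)-Cd. \tag{6.2}$$

Suppose $J_b>0$; otherwise exchange the two indices. We have, $\omega$-almost everywhere,
$$f_2=f_1+J_b1_Q+O(d)f_2 .$$
For type III the other jump plays no role, because $t,\theta_1,\theta_2$ all lie in $(x_2-1,x_2)$. If $f_2\omega=0$, then $Y_2=0$ and (6.2) is clear.

Otherwise, add to $f_1\omega$ an atom of mass $J_b\omega(Q)$ at $\theta_1$, and let $a_*$ be the Bayes decision for the resulting measure. Comparing the two Bayes equations gives $|a_2-a_*|\le Cd$. If $f_1\omega=0$, then $a_*=\theta_1$, and (6.2) follows.

In the remaining case $a_*$ lies between $a_1$ and $\theta_1$, and
$$J_b\,\omega(Q)|h'(\theta_1-a_*)|=\Bigl|\int h'(t-a_*)f_1\,d\omega\Bigr|\le C|a_*-a_1| .$$
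Hence $|\theta_1-a_1|\ge(1+c\,\omega(Q))|\theta_1-a_*|$. By convexity of $h$ and boundedness of $\omega(Q)$, we get $Y_2\le(1-c\,\omega(Q))Y_1+Cd$. This proves (6.2).

Next, (4.1) implies $Y_i\ge c\,\Gamma_b(\theta_i,x')^2$, where
$$\Gamma_b(\theta,x')=\int h'(t-\theta)f(\theta+b-t)F_*(x'-t)\,\pi_m(dt).$$
We show that for some $b$ the function $\Gamma_b(\theta_0,\cdot)$ is nonzero on a subset of positive measure of $\{F_*(\cdot-\theta_0)>0\}$.

- *Type I.* Otherwise the convolution of $f$ with $h'(t-\theta_0)f(\theta_0-t)\pi_m(dt)$ vanishes. By analyticity of the Fourier transforms, $\pi_m$ is then concentrated at $\theta_0$, contrary to $r_m>0$.
- *Type II.* It suffices that the smallest support point $s$ of $\pi_m$ is $0$. If $s>0$, the prior shifted to the left by $s$ is also least favorable. A minimax estimator is Bayes for both priors, so $\delta_{\pi_m}(x+s)=\delta_{\pi_m}(x)+s$ for almost all $x$ with $\min x_i>s$. This is impossible for a bounded estimator.
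- *Type III.* Take $b=0$ if $\pi_m$ charges $(\theta_0-1,\theta_0)$, and $b=1$ if it charges $(\theta_0,\theta_0+1)$. In either case take all coordinates of $x'$ close to $\theta_0+b$. If it charges neither interval, then $\tilde R(\theta_0)=0<r_m$, a contradiction.

Choose a compact subset of positive measure on which $|\Gamma_b(\theta_0,\cdot)|\ge c$. On it, $\Gamma_b$ is uniformly Lipschitz in $\theta$ near $\theta_0$, since $h'(0)=0$ removes the jump. So on this set $\min(Y_1,Y_2)\ge c$ and $\omega(Q)\ge c\,\pi_m(Q)$.

Finally, integrate (6.2) against $F_*(x'-\theta_1)\,dx'$. This density differs from $F_*(x'-\theta_2)$ by $O(d)$ in $L^1$. With the version of $\tilde R'$ given by (6.1), we get $\tilde R'(\theta_2)-\tilde R'(\theta_1)\ge c\,\pi_m(Q)-Cd$. □

*Proof of Theorem 3.2.* Let $\theta_0$ be as in Lemma 6.1. For each support point $\theta$ near $\theta_0$ and each small $d>0$,
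$$0\ge\tilde R(\theta+d)+\tilde R(\theta-d)-2\tilde R(\theta)=\int(d-|t-\theta|)_+\,\tilde R''(dt)\ge\frac{cd}2\,\pi_m\bigl([\theta-\tfrac d2,\theta+\tfrac d2]\bigr)-Cd^2 .$$
So the mass of every short interval near $\theta_0$ is at most a constant times its length. This gives a locally bounded density on $(0,m)$. A discrete least favorable prior is therefore carried by $\{0,m\}$, and it charges both points because $r_m>0$. □

*Proof of Theorem 3.1 for type III.* By Theorems 2.1 and 3.2, we only have to show that the support has no gaps far from the boundary.

We differentiate (6.1) in two situations. In the first, $\theta$ ranges over an open interval of $\mu$-measure zero, and we put $\gamma=0$. In the second, $\mu=\lambda$, and we put $\gamma=1$. Fix $x'$ and let $\theta$ vary in the window of $x'$. Then $g_\mu(\theta+b,x')$ is either always zero or always positive. In the positive case, (4.1) gives
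$$\frac{\partial}{\partial\theta}\delta_\mu(\theta+b,x')=\frac1D\int h'(t-\delta_\mu)f'(\theta+b-t)F_*(x'-t)\,\mu(dt)+\gamma J_b\frac{h'(\theta-\delta_\mu)F_*(x'-\theta)}D, \tag{6.3}$$
where $D=\int h''(t-\delta_\mu)f(\theta+b-t)F_*(x'-t)\mu(dt)$.

The first term is bounded independently of $\mu$, since $f'/f$ is bounded and $|t-\delta_\mu|\le1$ on the window. The second is bounded as well: for $\mu=\lambda$, $D$ is at least $c$ times the length of the window of $(\theta+b,x')$, and $|\theta-\delta_\mu|$ is at most that length.

Fubini's theorem therefore yields
$$\tilde R''(\theta)=\gamma A-B_\mu(\theta),\qquad A=n\sum_bJ_b^2\int\frac{h'(-\delta^0(b,z'))^2F_*(z')^2}{D(b,z')}\,dz' ,$$
where $D$ in the definition of $A$ is computed for $\lambda$. We have $A>0$, because $0$ is an end point of the window of $(b,z')$.

The remainder $B_\mu(\theta)$ is given by the same expression in both situations. It is a finite sum of integrals over the cube $[\theta,\theta+1]^n$ and its faces of codimension one and two. The integrands are products of fixed bounded functions of $x-\theta$, the functions $H_0,H_1,H_2$, and the first term of (6.3). They are bounded independently of $\mu$ and unchanged when $\mu$ is multiplied by a constant.

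A face on which one coordinate is $\theta$ and another is $\theta+1$ contributes nothing. There only the boundary value of $H_0$ occurs, and it is zero because the window shrinks to $\theta$. On the cube and on every other face, the window has positive length almost everywhere. Dominated convergence thus shows that $\mu_\nu\to\lambda$ implies $B_{\mu_\nu}(0)\to B_\lambda(0)$. Moreover $B_\lambda(0)=A$, because $\delta^0$ has constant risk.

Suppose now that there are points outside the supports of priors $\pi_{m_\nu}$ whose distances from both boundaries tend to infinity. By Lemma 4.4, the gaps containing them have lengths tending to zero. On each gap $\tilde R\le r_{m_\nu}$, with equality at both ends, so $\tilde R$ is not strictly concave there. Hence the gap contains a point $\theta_\nu$ with $B_{\pi_{m_\nu}}(\theta_\nu)\le0$. But Lemma 4.4, applied at $\theta_\nu$, shows that these numbers tend to $A>0$. This is a contradiction. □

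## 7. The density of the least favorable prior

*Proof of Theorem 3.3.* We first follow the argument of Bickel (1981). The statistic $v(X)=\langle Wh'(W)\rangle/\langle h''(W)\rangle$ is translation invariant and has all moments by (4.4). For $\varphi\in C_c^\infty(\mathbb R)$ consider the estimator $\delta^0+v\,\varphi(\delta^0/m)/m$. Given the differences of the observations, $\theta-\delta^0$ has the posterior distribution of $W$. Taylor's formula therefore shows that the risk of this estimator is
$$r_\infty+\beta m^{-2}\bigl(\varphi'+\tfrac12\varphi^2\bigr)(\theta/m)+O(m^{-3}),$$
uniformly in $\theta$. Its $\pi_m$-average is at least $r_m$. Hence
$$\int(-2\varphi'-\varphi^2)(\theta/m)\,\pi_m(d\theta)\le\frac{2m^2}\beta(r_\infty-r_m)+o(1)\le4\pi^2+o(1), \tag{7.1}$$
where the last step uses Lemma 4.2.

The supremum over $\varphi$ of the mean of $-2\varphi'-\varphi^2$ is the Fisher information of a distribution. Among distributions on $[0,1]$ its minimum is $4\pi^2$, attained only by the density $2\sin^2(\pi u)$, see Huber (1974) and Bickel (1981). So the distribution of $\theta/m$ under $\pi_m$ converges weakly to this density, and (7.1) gives the expansion of $r_m$.

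It remains to pass from weak to local convergence. Let $K$ be the multiple of $\int_{[1,2]^n}K_x\,dx$ with integral one, where $K_x$ is defined in (4.6). Put
$$G_m(\theta)=\int K(t-\theta)\,\pi_m(dt).$$
Fix $\alpha\in(0,\frac12)$. By Lemma 4.4, $\pi_m(\theta+\cdot)/G_m(\theta)\to\lambda$ along every sequence with $\theta\in[\alpha m,(1-\alpha)m]$.

Differentiate $G_m$ and subtract the Bayes equation (4.1) for $\pi_m$. By (4.4) we obtain, uniformly for these $\theta$ and large $m$,
$$|G_m'(\theta)|\le CG_m(\theta)\int_{[1,2]^n}|\delta_{\pi_m}-\delta^0|(x+\theta)\,dx\le CG_m(\theta)\bigl(E_\theta(\delta_{\pi_m}-\delta^0)^2\bigr)^{1/2}.$$
Now (4.5) with $L=m$ gives
$$\int_\alpha^{1-\alpha}\Bigl(\frac d{du}\log G_m(mu)\Bigr)^2du\le C_\alpha .$$
So the logarithms of the probability densities $mG_m(mu)$ are equicontinuous on $[\alpha,1-\alpha]$. These densities converge weakly to $2\sin^2(\pi u)$, and hence uniformly on that interval.

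By (5.6), $p_m=(1+o(1))G_m(\theta)$ almost everywhere on $(\theta-\frac12,\theta+\frac12)$, uniformly for $\theta\in[\alpha m,(1-\alpha)m]$. This proves the local convergence. Convergence in total variation follows because the limit has total mass one. □
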